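# Invariant Sigmoid Networks Cannot Escape Weisfeiler–Leman, but ReLU Networks Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a neural network on weighted graphs be invariant, continuous, complete and small at the same time? We show that the answer depends on the activation function. For tanh, logistic, SiLU and GELU activations, every permutation-invariant feedforward network with fewer than $\binom n{k+1}$ neurons is bounded by the $k$-Weisfeiler–Leman test, whatever its architecture ($2\le k\le n/4-1$). Such networks need $2^{\Omega(n)}$ neurons to separate the $n$-vertex graphs with a simple spectrum. In contrast, we construct invariant ReLU networks of polynomial size that are Lipschitz everywhere and complete on graphs of any fixed eigenvalue multiplicity. At quasipolynomial size they are complete on all weighted graphs, and bi-Lipschitz with distortion at most $20n^4$. The same construction makes any ReLU approximation of an invariant function exactly invariant, using $n^2$ copies of it instead of $n!$.

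## 1 Introduction

The Weisfeiler–Leman (WL) hierarchy bounds the expressivity of the standard graph neural networks [1–4]. Hordan, Dym and Seppelt [5] proved that each of its levels fails on some weighted graphs with a simple spectrum, although isomorphism of such graphs is easy to decide. Their remedy is a canonicalization, PRiSM, applied before a standard network. They note two limitations of this remedy: it has no guarantee for repeated eigenvalues, and it is discontinuous. They describe continuity and completeness as being in a fundamental trade-off.

Two questions remain. Is the WL barrier a feature of the architectures in use, or of invariant networks in general? And must an efficient model give up continuity in order to be complete? We answer both for feedforward networks of arbitrary architecture.

1. **WL bounds all invariant sigmoid-type networks** (Theorem 1). We assume only that the computed function is invariant. Passing $k$-WL takes $\binom n{k+1}$ neurons, which is sharp up to a constant factor for fixed $k$. Completeness on simple-spectrum graphs takes exponentially many.
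2. **Small ReLU networks are complete and stable** (Theorem 2). Polynomial size suffices for bounded eigenvalue multiplicity, which removes both limitations above. Quasipolynomial size suffices for a bi-Lipschitz embedding of all weighted graphs.
3. **Universality with a size bound** (Theorem 3). On graphs of bounded multiplicity, exact invariance increases the size of a ReLU approximation only polynomially.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the lower bound and Section 5 the construction. Full proofs are in the appendices.

## 2 Related Work

**Weisfeiler–Leman expressivity.** Known WL bounds assume symmetry of the computation itself. This is so for higher-order networks [3, 4] and for symmetric circuits [6, 7]. The second half of our lower bound follows the support method of [6, 7] and the analysis of equivariant linear layers in [4]. Simple-spectrum graphs are studied through spectral networks in [8] and through homomorphism counts in [9].

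**Identifiability.** Fefferman [10], and in full generality Vlačić and Bölcskei [11], showed that a tanh network is essentially determined by its function. The relation between equivariance of a function and equivariance of its layers is studied in [12], and [13] derives the latter from identifiability. We use that principle. We prove the required uniqueness by differential algebra, which also covers SiLU and GELU, and deduce a sharp expressivity bound.

**Stable invariants.** Continuous canonicalization is often impossible. Weighted frames [14] avoid the obstruction for point clouds by giving unstable choices vanishing weight. Bi-Lipschitz invariants are known for multisets [15] and for graphs up to 1-WL equivalence [16]. Max filtering [17] gives them for every finite group, but on graphs a general filter is a quadratic assignment problem. We know of no earlier continuous complete invariant of subexponential cost for weighted graphs, or of polynomial cost for all simple-spectrum graphs. The geometry behind our construction is classical: the quotient of a simplicial action becomes simplicial after two barycentric subdivisions [18, Ch. III].

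**Discrete canonization.** We use Babai's canonical form [19] and PRiSM [5] as subroutines. For bounded multiplicity we use a variant of the classical algorithms [20–23].

## 3 Preliminaries

### 3.1 Weighted graphs and eigenvalue multiplicity

Let $\mathcal G_n$ be the space of real symmetric $n\times n$ matrices, on which $S_n$ acts by relabeling. For any group permuting coordinates, put
$$d(x,y)=\min_\pi\|x-\pi y\|_\infty ,$$
where the norm is entrywise. If $A$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, put
$$\delta_m(A)=\min_i(\lambda_{i+m}-\lambda_i),$$
with $\delta_m=\infty$ for $m\ge n$. Thus $\delta_m(A)>0$ exactly when all multiplicities are at most $m$. The case $m=1$ is that of a *simple spectrum*.

### 3.2 The Weisfeiler–Leman hierarchy

For $k\ge2$, the $k$-WL test colors the tuples $a\in[n]^k$. The initial color records the entries $A_{a_ia_j}$ and the equalities $a_i=a_j$. Each round appends, for every $j$, the multiset of colors of the $n$ tuples obtained by replacing $a_j$. We write $A\sim_kB$ if the multisets of colors agree in every round. The levels are numbered as in [5], so 2-WL has the power of color refinement.

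### 3.3 Networks

A *network* is a sequence of neurons. Each neuron applies an activation to its *preactivation*, an affine combination of the inputs and all earlier neurons. The outputs are affine combinations of the inputs and neurons. Depth and weights are unrestricted, and no weight sharing is assumed. The *size* is the number of neurons.

A network $F$ on $\mathcal G_n$ is *invariant* if $F(\pi A)=F(A)$ for all $\pi$ and $A$. It is of *sigmoid type* if, for one fixed $\tau\in\{\tanh,\operatorname{erf}\}$, every activation has the form
$$z\mapsto a+bz+p(z)\tau(cz)$$
with $p$ a real polynomial. The data $a,b,c,p$ may vary between neurons. The choice $\tau=\tanh$ covers tanh, the logistic function and SiLU. The choice $\tau=\operatorname{erf}$ covers GELU.

## 4 Incompleteness of invariant sigmoid-type networks

**Theorem 1.** *Let $2\le k\le n/4-1$. If $F$ is an invariant sigmoid-type network on $\mathcal G_n$ with fewer than $\binom n{k+1}$ neurons, then $A\sim_kB$ implies $F(A)=F(B)$.*

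Since $F$ is analytic, it suffices that the invariance identities hold on a set of positive measure. The proof is in Appendix A.

*Proof outline.*

*Step 1: The function determines its neurons.* Every function computed by such a network has a unique expansion into neurons. A relabeling that preserves $F$ therefore permutes the neurons that $F$ needs.

*Step 2: Small orbits have small supports.* Each of these neurons has fewer than $\binom n{k+1}$ images. It is thus fixed by all even permutations that fix some $k$ vertices.

*Step 3: Simulation.* By induction, the value of each neuron is a function of the $k$-WL color of those vertices. ∎

**Corollary 1.** *An invariant sigmoid-type network that separates all non-isomorphic simple-spectrum graphs in $\mathcal G_n$ has $2^{\Omega(n)}$ neurons.*

*Proof.* By [5, Theorem 1], there are non-isomorphic simple-spectrum multigraphs $A\sim_kB$ on $O(k)$ vertices. (That proof transfers indistinguishability from the graphs of [24], so it applies with equalities in the initial color.) Take $k=\lfloor cn\rfloor$ for a small constant $c$. Pad both graphs to $n$ vertices with the same isolated vertices, carrying large distinct loop weights. All three properties are preserved, and $\binom n{k+1}\ge2^{k+1}$. ∎

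**Sharpness.** Fix $k$ and two $k$-WL-equivalent graphs that a sentence of $(k+1)$-variable counting logic separates. Pad them with marked isolated vertices, and restrict the quantifiers to unmarked vertices. The sentence is evaluated by $O(n^{k+1})$ symmetrically wired threshold gates. Replacing each gate by a steep sigmoid gives an invariant network that still separates the pair.

## 5 Complete and stable ReLU networks

**Theorem 2.** *There are explicit invariant ReLU networks $\Phi$, with weights in $\{0,\pm1\}$ and no biases, with the following properties.*

*(a) For every fixed $m$, a network of size polynomial in $n$ satisfies, for all $A,B\in\mathcal G_n$,*
$$\frac1{5n^4}\min\Big\{d(A,B),\frac{\delta_m(A)}{2n}\Big\}\le\|\Phi(A)-\Phi(B)\|_\infty\le4\,d(A,B).$$

*(b) A network of size $2^{(\log n)^{O(1)}}$, with polynomially many outputs, satisfies, for all $A,B\in\mathcal G_n$,*
$$\frac{d(A,B)}{5n^4}\le\|\Phi(A)-\Phi(B)\|_\infty\le4\,d(A,B).$$

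*(c) Let $S_n\times\{\pm1\}^q$ act on $\mathbb R^{n\times q}$ by row permutations and column signs, and let $d$ be the corresponding quotient distance. A network of size $(nq)^{O(1)}$ satisfies, for all $U,V$,*
$$\frac{d(U,V)}{20n^2q^2}\le\|\Phi(U)-\Phi(V)\|_\infty\le4\,d(U,V).$$

In (a), a graph of multiplicity at most $m$ is separated from every other weighted graph, and the Lipschitz constant does not depend on an eigengap. Part (c) is the setting of PRiSM, namely $q$ eigenvectors known up to sign.

All three parts come from one construction. Let $G\le S_N$ permute the coordinates of $\mathbb R^N$. A *pattern* is an element of $\{0,\dots,N-1\}^N$.

**Definition 1.** A *partial canonization* is a $G$-invariant map $I$ that sends each pattern $c$ either to an element of its orbit $Gc$ or to a failure symbol $\bot$. We encode patterns by $N^2$ one-hot bits, and $\bot$ by zeros.

Given $I$ and $x\in\mathbb R^N$, the network has four stages.

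**Stage 1: Sort.** Sort the entries as $x_{(1)}\le\dots\le x_{(N)}$. Form the gaps $g_j=x_{(j+1)}-x_{(j)}$, and sort them as $\gamma_1\ge\dots\ge\gamma_{N-1}$. Put $\gamma_N=0$ and $\theta_r=\gamma_r-\gamma_{r+1}$.

**Stage 2: Cut.** For $t\ge0$, cut the sorted list into clusters at all gaps larger than $t$. The pattern $c_t(x)$ assigns to coordinate $i$ the number of entries in clusters below that of $x_i$. Put $c^r(x)=c_{\gamma_{r+1}}(x)$. If $\theta_r>0$, this pattern has exactly $r$ cuts.

**Stage 3: Canonize.** Apply $I$ to each pattern $c^r(x)$.

**Stage 4: Weight.** Output
$$\Phi(x)=\big(x_{(1)},\dots,x_{(N)},\ \theta_1I(c^1(x)),\ \dots,\ \theta_{N-1}I(c^{N-1}(x))\big).$$

For example, $x=(0,1,1.1,3)$ has weights $\theta=(0.9,0.9,0.1)$ and patterns $(0,0,0,3)$, $(0,1,1,3)$, $(0,1,2,3)$. When the middle entries cross, only the third pattern jumps, and at that moment its weight is zero.

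A ReLU network cannot compute the discontinuous patterns themselves. Instead it runs the circuit for $I$ with the truth value 1 represented by the number $\theta_r$.

**Proposition 1.** *Suppose $I$ has a Boolean circuit of size $S$, and put $\rho(x)=\inf\{t:I(c_t(x))=\bot\}$, with $\inf\emptyset=\infty$. Then $\Phi$ is invariant and is computed exactly by a ReLU network of size $O(NS+N^3)$, with weights in $\{0,\pm1\}$ and no biases. Moreover,*
$$\min\Big\{\frac{d(x,y)}{5N^2},\frac{\rho(x)}{5N}\Big\}\le\|\Phi(x)-\Phi(y)\|_\infty\le4\,d(x,y).$$

The spectrum enters only through $\rho$. Rounding each fine cluster to a single value barely moves the eigenvalues, so the fine patterns of a graph of bounded multiplicity can be canonized in polynomial time. Appendix B proves Proposition 1 and Theorem 2.

**Universality.** The next theorem is proved in Appendix C.

**Theorem 3.** *Let $\mathcal K\subset\mathcal G_n$ be compact and closed under relabeling, and let $f:\mathcal K\to\mathbb R$ be invariant. Let $\psi$ be any ReLU network of size $s$ with $\sup_{\mathcal K}|\psi-f|<\varepsilon$. Then there is a ReLU network $\Psi$, invariant on all of $\mathcal G_n$, with $\sup_{\mathcal K}|\Psi-f|<\varepsilon$ and size at most*
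$$n^2s+2^{(\log n)^{O(1)}}.$$
*If all graphs in $\mathcal K$ have multiplicity at most $m$, the second term can be replaced by a polynomial in $n$ that depends only on $m$.*

Every continuous $f$ admits such a $\psi$. This extends the universality theorem of [5] to repeated eigenvalues, with a continuous model and an overhead independent of the accuracy and the eigengap.

**Relation to equivariant architectures.** Steps 2 and 3 above apply, for any activation, to networks whose neurons are permuted by relabelings. The function in Theorem 2(a) therefore has no implementation of that kind with $2^{o(n)}$ neurons.

**Complexity.** Polynomial size in Theorem 2(b) would put graph isomorphism in P/poly, because on $0/1$ inputs all values in the network have polynomially many bits. Conversely, a polynomial-time canonical labeling of graphs would give polynomial size by Proposition 1.

## 6 Conclusion, Limitations and Future Work

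For sigmoid-type networks, invariance alone forces the WL bound. For ReLU networks, continuity and completeness together cost only polynomially more than discrete canonization.

Theorem 1 concerns exact invariance on real weights. It does not cover approximate invariance, or invariance on unweighted graphs only. It also excludes softplus and the multiplication of neurons, and hence attention. A comparable bound with multiplication would give superpolynomial arithmetic circuit lower bounds for the permanent, which separates graphs that are equivalent under $\Omega(n)$-WL [7].

Our ReLU networks are compiled from algorithms. We report no experiments and do not claim that training finds them. We do not know the best distortion attainable at polynomial size.

## Appendix A. Incompleteness of sigmoid-type networks

We use three published results.

- **Ax [25].** If $g_1,\dots,g_\nu\in x\,\mathbb C[[x]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(x,g_1,\dots,g_\nu,e^{g_1},\dots,e^{g_\nu})$ has transcendence degree at least $\nu$ over $\mathbb C(x)$.
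- **Kolchin–Ostrowski [26].** Consider an extension of a differential field $K$ of characteristic zero, with no new constants. Elements $y_i$ with $y_i'\in K$ are algebraically independent over $K$ unless a nontrivial constant linear combination of them lies in $K$. Nonzero elements $t_i$ with $t_i'/t_i\in K$ are algebraically independent unless a nontrivial Laurent monomial in them lies in $K$.
- **Subgroups of small index [28, Theorem 5.2A].** If $n\ge12$ and $1\le r\le n/4$, every subgroup of $\mathrm{Alt}(n)$ of index less than $\binom nr$ contains $\mathrm{Alt}([n]\setminus\Delta)$ for some $\Delta$ with $|\Delta|<r$.

### A.1 Uniqueness of the expansion

Fix $\tau$. Rescale the preactivations and absorb the affine parts of the activations into later neurons and outputs. Every neuron then has the form $p(f)\tau(f)$, and the size does not increase.

Let $\mathcal N$ be the vector space of scalar functions computed by these networks. For nonconstant $f\in\mathcal N$, write $[f]=\{f,-f\}$ and
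$$V_f=\{p(f)\tau(f):p\in\mathbb R[z]\}.$$
Since $\tau$ is odd, $V_f=V_{-f}$.

**Lemma 1.** *The space $\mathcal N$ is the direct sum of the affine functions and the spaces $V_f$, one for each class $[f]$.*

*Proof.* These spaces clearly span $\mathcal N$. Given finitely many classes, concatenate networks computing them, absorb constant neurons, and merge preactivations that agree up to sign. The classes are then represented in a list $f_1,\dots,f_r$ of nonconstant functions, distinct up to sign, with
$$f_i=\ell_i+\sum_{j<i}p_{ij}(f_j)\tau(f_j),\qquad \ell_i\text{ affine}.\tag{1}$$
We must show that a relation
$$\ell+\sum_ip_i(f_i)\tau(f_i)=0,\qquad\ell\text{ affine},\tag{2}$$
forces every $p_i$ to vanish.

On a generic line, the analytic functions $f_i$ remain nonconstant and distinct up to sign. So we may assume that there is a single variable $x$. Define the *depth* of $i$ to be one more than the greatest depth of a $j$ with $p_{ij}\ne0$, or 1 if there is no such $j$.

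**The case $\tau=\tanh$.** Suppose there is a relation (2) with some $p_i\ne0$. Choose one that minimizes the greatest depth $D$ of such an index.

No $f_i$ of depth $D$ lies in the real span of $1$ and the $f_j$ of smaller depth. For $D=1$ this says that $f_i$ is nonconstant. For $D>1$, substituting (1) in such a dependence would give a relation of greatest depth $D-1$.

Let $g_1,\dots,g_\nu$ be a basis of the additive group generated by the functions $2(f_i-f_i(0))$, and put $t_l=e^{g_l}$. Then
$$\tanh f_i=1-\frac2{1+c_it^{\alpha_i}},\qquad c_i>0,\quad\alpha_i\in\mathbb Z^\nu\setminus\{0\}.$$
By (1), all $f_i$, and hence all $g_l$, lie in $\mathbb C(x,t)$. Ax's theorem shows that $x,t_1,\dots,t_\nu$ are algebraically independent.

Let $\Lambda$ be the lattice generated by the $\alpha_j$ of depth less than $D$, and put $K=\mathbb C(x,t^\beta:\beta\in\Lambda)$. This field contains the terms of (2) of depth less than $D$. It also contains the coefficients $p_i(f_i)$ of depth $D$.

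Choose a primitive vector $\alpha$ parallel to some $\alpha_i$ of depth $D$ with $p_i\ne0$. As shown above, $\alpha\notin\mathbb Q\Lambda$. Consider all indices of depth $D$ with $p_i\ne0$ and $\alpha_i$ parallel to $\alpha$. After changing signs, we may write $\alpha_i=k_i\alpha$ with $k_i>0$ for these indices. Choose $j$ among them with $k_j$ greatest, and put
$$\zeta=c_j^{-1/k_j}\exp(\pi\sqrt{-1}/k_j).$$

The element $t^\alpha-\zeta$ is prime in $\mathbb C(x)[t^{\pm1}]$. Its valuation is trivial on $K$, because distinct elements of $\Lambda$ remain distinct modulo $\mathbb Z\alpha$. Hence a nonzero term of (2) has a pole at this prime exactly when it has depth $D$, satisfies $\alpha_i=k_i\alpha$, and has $c_i\zeta^{k_i}=-1$.

Since $0<k_i\le k_j$, the last equation forces $k_i=k_j$ and then $c_i=c_j$. Thus $f_i=f_j$ and $i=j$. Exactly one term of (2) has a pole, which is a contradiction.

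**The case $\tau=\operatorname{erf}$.** We use Liouville's method of comparing poles [27], inside the field of meromorphic functions on $\mathbb C$. Put $E_i=e^{-f_i^2}$ and $Y_i=\frac{\sqrt\pi}2\operatorname{erf}f_i$, so that $Y_i'=f_i'E_i$. Define differential fields
$$L_0=\mathbb C,\quad K_0=\mathbb C(x),\quad L_D=K_{D-1}(E_i:\text{depth }D),\quad K_D=L_D(Y_i:\text{depth }D).$$
We regard $x$ as the only $Y$ of depth 0, and prove the following statement by induction.

> $(H_D)$ If $\sum_{\text{depth }D}c_iY_i'=l'+u'/u$ with $c_i\in\mathbb C$, $l\in L_D$ and $u\in L_D^\times$, then all $c_i=0$.

By Kolchin–Ostrowski, $(H_D)$ makes the $Y_i$ of depth $D$ algebraically independent over $L_D$. This excludes a relation (2) of greatest depth $D$, whose coefficients and lower terms lie in $K_{D-1}$.

The statement $(H_0)$ is immediate. Assume $(H_{D-1})$, and write $L=L_{D-1}$ and $K=K_{D-1}=L(Y)$, where $Y$ lists the variables of depth $D-1$. By (1), each $f_i$ of depth $D$ is a polynomial of degree exactly one in $L[Y]$.

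*(i) No irreducible $P\in L[Y]$ divides $P'$.* Make $P$ monic for a monomial order that refines degree. Then $P'$ is nonzero and has a smaller leading monomial. It follows that differentiation raises the order of a pole at $P$ by one. It also follows that $u'/u$ has a simple pole at every zero or pole of $u$.

*(ii) If $g\in L[Y]\setminus L$, then $e^g$ is transcendental over $K$.* Otherwise its norm $u\in K^\times$ satisfies $u'/u=hg'$ for a positive integer $h$. By (i), $u\in L$, so $g'\in L$. Each $\partial/\partial Y_i$ commutes with the derivation, because $L$ is a differential field containing all $Y_j'$. Hence each $\partial g/\partial Y_i$ is a constant, and $g=\sum c_iY_i+l$ with $l\in L$ and some $c_i\neq0$. This contradicts $(H_{D-1})$.

For distinct $i,j$ of depth $D$, statement (ii) applies to $f_i^2$. It also applies to $f_i^2-f_j^2=(f_i-f_j)(f_i+f_j)$, since both factors are nonzero and at least one has degree one. So $E_i$ and $E_i/E_j$ are transcendental over $K$.

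Let $\mathcal E$ be the multiplicative group generated by these $E_i$, and let $\mathcal E_0$ be its subgroup of elements algebraic over $K$. The field $\tilde K=K(\mathcal E_0)$ is a finite extension of $K$. The quotient $\mathcal E/\mathcal E_0$ is torsion-free, so we can choose $t_1,\dots,t_\nu\in\mathcal E$ representing a basis of it. By Kolchin–Ostrowski, these elements are algebraically independent over $\tilde K$. We have $L_D=\tilde K(t)$ and $E_i\in\tilde K^\times t^{\alpha_i}$, with the $\alpha_i$ distinct and nonzero.

*(iii) No irreducible $P\in\tilde K[t^{\pm1}]$ divides $P'$.* Differentiation preserves each space $\tilde Kt^\beta$, so the support of $P'$ lies in that of $P$. If $P'=QP$, comparing extreme degrees in each variable gives $Q\in\tilde K$. Two distinct terms of $P$ then have the same logarithmic derivative. Their ratio is constant, contrary to algebraic independence.

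Now suppose that $\sum c_if_i'E_i=l'+u'/u$. The left side is a Laurent polynomial in $t$. By (iii), a pole of $l$ at a prime of the Laurent ring would give the right side a pole of order at least two. So $l$ is a Laurent polynomial. Then $u$ has no zeros or poles, so it is a unit and $u'/u\in\tilde K$. Comparing the terms in $t^{\alpha_i}$ gives some $b\in\tilde K$ with
$$b'-2f_if_i'b=c_if_i'.$$
Taking the normalized trace, we may assume $b\in K$. By (i), $b\in L[Y]$. If $c_i\ne0$, then $b\ne0$, and $f_if_i'b$ has degree $1+\deg f_i'+\deg b$. This exceeds the degrees of both $b'$ and $f_i'$, which is impossible. Hence $(H_D)$ holds. ∎

### A.2 Proof of Theorem 1

We may assume that $F$ has one output. Let $s<\binom n{k+1}$ be its size.

**Step 1.** Call $[g]$ a *child* of $f\in\mathcal N$ if the component of $f$ in $V_g$ is nonzero. By Lemma 1, the children of $F$ are classes of preactivations of the network. Likewise, the children of a preactivation are classes of earlier preactivations. So $F$ has at most $s$ descendants, and the child relation among them is acyclic.

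The action $(\pi f)(A)=f(\pi^{-1}A)$ preserves $\mathcal N$ and the affine functions, and maps $V_g$ to $V_{\pi g}$. As $F$ is invariant, $S_n$ permutes its descendants.

**Step 2.** The stabilizer of a descendant $[f]$ in $\mathrm{Alt}(n)$ has index at most $s$. It therefore contains $H=\mathrm{Alt}([n]\setminus\Delta)$ for some $\Delta$, which we enlarge to size exactly $k$. Since $H$ has no subgroup of index two, it fixes $f$ itself. The function $F$ is also fixed by such a group.

**Step 3.** Call a function of $(A,a)\in\mathcal G_n\times[n]^k$ *determined* if it depends only on the $k$-WL color of $a$ in some fixed round. Entries $A_{a_ia_j}$ and equality indicators are determined. Determined functions are closed under pointwise operations, permutations of the $k$ positions, and summation over a position.

Call $u:\mathcal G_n\to\mathbb R$ *local* if there are an injective tuple $b$ and a determined function $\hat u$ with
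$$(\pi u)(A)=\hat u(A,\pi b)\qquad\text{for all }\pi\in S_n.$$
We may take $\hat u$ to vanish on non-injective tuples. Constants and input entries are local. Any scalar function of a local function is local.

We show by induction that $F$ and its descendants are local. Let $f$ be one of them. By its expansion and the induction hypothesis, $f=\sum_iu_i$ with each $u_i$ local, say at the tuple $b_i$. Let $H$ and $\Delta$ be as in Step 2, and let $a_0$ enumerate $\Delta$. Averaging over $H$ gives
$$(\pi f)(A)=\sum_i\frac1{|H|}\sum_{h\in H}\hat u_i(A,\pi hb_i).$$
The group $H$ is $k$-transitive outside $\Delta$. So $\pi hb_i$ is uniformly distributed over the injective tuples $b$ whose equalities with $a=\pi a_0$ are exactly those of $b_i$ with $a_0$.

The indicator of these equalities is a product of factors $[b_j=a_l]$ and $1-[b_j=a_l]$. Expanding it writes $(\pi f)(A)$ as a fixed linear combination of sums
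$$\sum_{b\in[n]^k}\hat u_i(A,b)\prod_{(j,l)\in M}[b_j=a_l],\qquad M\subseteq[k]^2.$$
By injectivity, such a sum vanishes unless $M$ is a matching. For a matching, it is obtained from $\hat u_i$ by summing over the unmatched positions and then permuting positions. It is therefore determined, and $f$ is local.

Finally, invariance gives $F(A)=\hat F(A,a)$ for every injective $a$. If $A\sim_kB$, some injective tuples in the two graphs have equal colors in the relevant round. Hence $F(A)=F(B)$. ∎

## Appendix B. Complete and stable ReLU networks

### B.1 Proof of Proposition 1

**Invariance.** The sorted entries and the weights $\theta_r$ are invariant. The patterns are equivariant, and $I$ is invariant.

**The network.** Store each intermediate value by its positive and negative parts. Sums, differences, minima and maxima then cost $O(1)$ neurons with weights in $\{0,\pm1\}$. Both sorts cost $O(N^2)$ neurons. For each $r$, compute
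$$e_{ij}=\min\{\theta_r,\ (g_j-\gamma_{r+1})_+,\ (x_i-x_{(j)})_+\}.$$
A gap larger than $\gamma_{r+1}$ is at least $\gamma_r$. If $g_j$ is such a gap and $x_i>x_{(j)}$, then $x_i-x_{(j)}\ge g_j\ge\theta_r$. Hence
$$e_{ij}=\theta_r\cdot\big[\,g_j>\gamma_{r+1}\text{ and }x_i>x_{(j)}\,\big].$$
The entry $c^r(x)_i$ is the greatest $j$ for which this bit is 1, or 0 if there is none. So a circuit of size $S+O(N^2)$ computes $I(c^r(x))$ from these bits.

Replace AND by minimum, OR by maximum, NOT by $z\mapsto\theta_r-z$, and the constant 1 by $\theta_r$. Every wire now carries $\theta_r$ times its Boolean value, also when $\theta_r=0$. This computes $\Phi$ within the stated size.

**Upper bound.** Sorting is 1-Lipschitz in the maximum norm, so each $\theta_r$ is a 4-Lipschitz function of the sorted entries. On the open set $\{\theta_r>0\}$, the bits $e_{ij}/\theta_r$ are continuous and hence locally constant.

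If $\theta_r>0$ on the whole segment from $x$ to $y$, then $c^r(x)=c^r(y)$. Otherwise $\theta_r(x)$ and $\theta_r(y)$ both lie in $[0,4\|x-y\|_\infty]$. In either case, the $r$-th blocks of $\Phi(x)$ and $\Phi(y)$ differ by at most $4\|x-y\|_\infty$. Invariance allows us to replace this by $4d(x,y)$.

**Lower bound.** Put $\eta=\|\Phi(x)-\Phi(y)\|_\infty$, and assume $5N\eta<\rho(x)$. We show that $d(x,y)\le5N^2\eta$.

Let $r$ be the greatest index with $\theta_r(x)>5\eta$, or $r=0$ if there is none. Then
$$t:=\gamma_{r+1}(x)=\sum_{j>r}\theta_j(x)\le5(N-1)\eta<\rho(x).$$

Suppose that $r\ge1$. The sorted entries of $x$ and $y$ differ by at most $\eta$, so $\theta_r(y)>\eta$. A differing bit between $I(c^r(x))$ and $I(c^r(y))$ would give an output difference greater than $\eta$. The two values are therefore equal. They are not $\bot$, because $t<\rho(x)$. After applying an element of $G$ to $y$, we may assume $c^r(x)=c^r(y)$.

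A pattern determines the interval of ranks occupied by each cluster. For every coordinate $i$, we thus have $x_i=x_{(j)}$ and $y_i=y_{(l)}$ with $j,l$ in the rank interval of one cluster of $c_t(x)$. This also holds for $r=0$, when there is only one cluster. Consequently
$$|x_i-y_i|\le|x_{(j)}-x_{(l)}|+\eta\le(N-1)t+\eta\le5N^2\eta.\qquad∎$$

### B.2 A partial canonization for bounded multiplicity

The classical algorithms [20–23] give polynomial time for fixed multiplicity. We need a version that sees only a pattern and fails invariantly, so we include a proof.

**Lemma 2.** *For fixed $m$, there is a polynomial-time partial canonization of patterns $c$ on $[n]^2$ under $S_n$. It succeeds whenever some matrix in $\mathcal G_n$ of multiplicity at most $m$ is constant on the color classes of $c$.*

*Proof.* Compute the coherent refinement $\bar c$ of $c$, with canonically ordered colors, by the classical algorithm [29]. We use its standard properties:

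- The matrices constant on its color classes form an algebra containing the identity.
- The diagonal colors partition the vertices into *fibers*.
- For a color inside a fiber $F$, all vertices of $F$ have the same number of out-neighbors, called its *valency*. The transpose is a color of the same valency.

Call a color inside a fiber *light* if its valency is at most $2m$. Return $\bot$ unless every fiber $F$ contains at least $|F|/(2m)$ light colors. This test is invariant.

*The test succeeds under the hypothesis.* The spectral projections of the given matrix lie in the algebra. Their $F\times F$ blocks have rank at most $m$ and sum to the identity. So at least $|F|/m$ of these blocks are linearly independent, and $F\times F$ contains at least $|F|/m$ colors. The valencies sum to $|F|$, so fewer than $|F|/(2m)$ of these colors are not light.

*Few roots give small classes.* Suppose the test succeeds. In the graph of light pairs on $F$, every closed neighborhood has at least $|F|/(2m)$ vertices. The graph therefore has at most $2m$ components, each of diameter less than $6m$.

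Choose an ordered list of roots, one in each component. Tag a vertex by the index of its root and the least color sequence of a light walk of length $6m$ from that root, allowing loops. At most $b=(2m)^{6m}$ vertices share a tag. Automorphisms of $\bar c|_F$ that fix the roots preserve the tags.

*Canonization.* We work with cosets of vertex numberings, stored by generators as in [21]. Suppose the group of a coset has orbits of size at most $b$ on an invariant set $W$. Then the coloring on $W^2$ can be canonized in polynomial time. For each pair of orbits in order, enumerate the at most $(b!)^2$ induced permutations, and keep the subcoset giving the least restricted coloring.

For each fiber $F$ and each of its at most $n^{2m}$ root lists, apply this procedure to the numberings that put the roots first and sort the other vertices by tag. Keep the least result over all root lists. We obtain a canonical form of $\bar c|_F$ and the coset $\Lambda_F$ of all numberings that produce it.

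Start with $\Lambda=\prod_F\Lambda_F$, listing the fibers in order. Process the pairs of fibers in order. For each pair, split $\Lambda$ according to the vertices that receive the root numbers of these two fibers. There are at most $n^{4m}$ subcosets, and their common group has orbits of size at most $b$ on the two fibers. Canonize the coloring on the union of the two fibers in each subcoset. Replace $\Lambda$ by the coset of all its numberings that give the least result.

Every step commutes with relabeling the input. At the end, all numberings in $\Lambda$ give the same image of $\bar c$, and hence of $c$. Return that image of $c$. ∎

### B.3 Proof of Theorem 2

An algorithm with running time $T$ gives circuits of size $T^{O(1)}$. We apply Proposition 1 three times.

**(a)** Take $N=n^2$ and the partial canonization of Lemma 2. Replace every entry of $A$ by the least entry of its cluster at scale $t$. The resulting symmetric matrix is constant on the classes of $c_t(A)$. It differs from $A$ by at most $nNt=n^3t$ in operator norm. By Weyl's inequality, its multiplicities are at most $m$ whenever $2n^3t<\delta_m(A)$. Hence $\rho(A)\ge\delta_m(A)/(2n^3)$, which gives the stated bound.

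**(b)** Graphs have canonical labelings computable in quasipolynomial time [19]. The standard encoding of colors by gadgets extends this to patterns on $[n]^2$. This canonization never fails, so $\rho=\infty$. The network has at most $N^3=n^6$ outputs.

**(c)** Map $U$ to $(U,-U)\in\mathbb R^N$, where $N=2nq$. This map is an isometry, and the group now permutes coordinates. It remains to canonize patterns $(c^+,c^-)$ in polynomial time. The procedure of [5] does so, as follows.

Describe row $i$ by its list of unordered pairs $\{c^+_{ij},c^-_{ij}\}$ and its sign vector $u_i=\operatorname{sign}(c_i^+-c_i^-)$. Partition the rows by the first datum. Repeatedly split each class $R$ according to the multiset $\{\!\{u_i\odot u_l:l\in R\}\!\}$, where $\odot$ is the entrywise product. Order the classes by these invariant data.

In a stable class, multiplication by any $u_i\odot u_j$ preserves the multiset of sign vectors. On their common support, these vectors therefore form an affine space over $\mathbb F_2$, with equal multiplicities. The image of the class under a sign flip is determined by any one of its members.

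Process the classes in order, maintaining an affine space of allowed flips. Keep those flips that make the least attainable sign vector occur in the current class. They form an affine subspace, which Gaussian elimination computes. Finally, apply any remaining flip and sort the rows. This is a canonization, so again $\rho=\infty$. ∎

## Appendix C. Proof of Theorem 3

Let $N=n^2$. Take $\Phi$ from Theorem 2(a) in the case of bounded multiplicity, and from Theorem 2(b) otherwise. By compactness and the bounds in B.3, $\rho$ is bounded away from zero on $\mathcal K$.

Let $M>0$ bound the entries of the graphs in $\mathcal K$. Let $L$ be a Lipschitz constant of $\psi$, and put $\varepsilon_0=\sup_{\mathcal K}|\psi-f|$. Choose $\kappa>0$ with
$$3N\kappa<\inf_{\mathcal K}\rho,\qquad \varepsilon_1:=\varepsilon_0+3LN^2\kappa<\varepsilon.$$

Write $x_{(j)}$ for the sorted entries of $A$. For $r\ge1$, let $z^r_{ij}=\theta_r\,[I(c^r(A))_i=j]$ be the outputs in the $r$-th block of $\Phi$, where $i\in[n]^2$. Define a matrix $X^r$ by
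$$X^r_i=\max_{0\le j<N}\ \min\Big\{x_{(j+1)},\ -M+\frac{2M}\kappa z^r_{ij}\Big\}.$$
Let $X^0$ have all entries equal to $x_{(1)}$, and put $\theta_0=2\kappa$. For a constant $C>2LM/\kappa$, set
$$\Psi(A)=\max_{0\le r<N}\Big(\psi(X^r)-C(2\kappa-\theta_r)_+-C(\gamma_{r+1}-2N\kappa)_+\Big).$$
This is a ReLU network applied to $\Phi(A)$, so it is invariant everywhere. It consists of $\Phi$, of $N$ copies of $\psi$, and of $O(N^3)$ further neurons.

Let $A\in\mathcal K$. Call $r$ *usable* if $\theta_r\ge\kappa$ and $\gamma_{r+1}\le3N\kappa$. For usable $r$, the matrix $X^r$ is a relabeling of $A$ with each entry rounded to the least entry of its cluster. The rounding error is at most $3N^2\kappa$, so
$$|\psi(X^r)-f(A)|\le\varepsilon_1.$$

Let $r^*$ be the greatest index with $\theta_{r^*}\ge2\kappa$. Then $\gamma_{r^*+1}\le2N\kappa$, so $r^*$ is usable and has no penalty. An index that is not usable has penalty at least $C\kappa>2LM$. All the matrices $X^r$ have entries in $[-M,M]$, so such an index gives a smaller value than $r^*$ does. The maximum is therefore attained at a usable index and is at least $\psi(X^{r^*})$. Hence $|\Psi(A)-f(A)|\le\varepsilon_1<\varepsilon$. ∎
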